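# Sharp Rates for the Posterior MSW Distance without Posterior Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Bayesian Inference (ABI), due to Lu and Wong, compares data sets through the trimmed Marginally-augmented Sliced Wasserstein (MSW) distance between their posteriors. Their main theorem estimates this distance at rate $m^{-1/(2p)}$ from $m$ draws of each distribution, but a likelihood-free problem supplies no posterior draws. We show that the rate persists, on average over the data, when the distance is learned by quantile regression from $m$ simulated parameter–data pairs. The sample size is divided by a model complexity that does not count the slices, and no density or margin condition is needed. A reweighted loss attains the minimax rate for every tail envelope of the prior, uniformly in the trimming level. In the original two-sample setting we find the sharp dependence on confidence, trimming, moments and dimension. Finally, we bound the error of the ABI posterior built from the learned distance, where the earlier guarantee required the exact one.

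**Keywords:** approximate Bayesian computation; conditional quantile regression; sliced Wasserstein distance; minimax rates; heavy tails

## 1 Introduction

Approximate Bayesian computation serves models that can be simulated but whose likelihood cannot be evaluated. Its accuracy depends on how simulated and observed data are compared. Lu and Wong (2025) compare the posteriors that the two data sets induce, using a distance $\mathsf{MSW}_{p,\delta}$ with trimming level $\delta$ and mixing weight $\lambda$.

Their main result, Theorem 3.4, concerns laws $\mu,\nu$ on $\mathbb R^d$ with finite moments of order $\max\{p,2\}$. Let $\hat\mu_m,\hat\nu_{m'}$ be their empirical measures, with $m'\ge m>\max\{2(p+2)/\delta,\ \log(32d/\alpha)/(2\delta^2)\}$. With probability at least $1-\alpha$,

$$
|\mathsf{MSW}_{p,\delta}(\hat\mu_m,\hat\nu_{m'})-\mathsf{MSW}_{p,\delta}(\mu,\nu)|
\le \frac{C_p\,m^{-1/(2p)}}{(1-2\delta)^{1/p}}\Big\{\lambda R_{\max}\log^{\frac1{2p}}\frac{16d}{\alpha}+\frac{(1-\lambda)S_2}{\alpha\sqrt\delta}\Big\}.\tag{1.1}
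$$

Here $S_2^2$ is the larger of the two second moments, and $R_{\max}\ge(\mathbb E\|Z\|^p/\delta)^{1/p}$ for $Z$ drawn from either law. Their Theorem 3.5 adds that the ABI posterior converges as the tolerance vanishes, provided the exact untrimmed distance is used.

This leaves two questions. First, (1.1) needs many draws from each posterior, while a simulator returns one parameter per data set. The algorithm therefore learns the distance by quantile regression. Does the rate survive? The usual theory of quantile regression requires enough conditional mass near each quantile. This can fail for posteriors with separated modes, and (1.1) assumes nothing of the kind. Second, what is the correct dependence on $\alpha$, $\delta$ and $d$?

**Contributions.** We answer both questions.

1. Theorem 3.1 extends the rate to the learned distance, for an arbitrary simulator. For a correctly specified class of complexity $V$, the error has order $\{(V+\log(1/\alpha))/m\}^{1/(2p)}$. Direct sampling is the case in which the data are constant and $V=1$. A prior-weighted loss handles unbounded parameters, and faster rates hold for concentrated or log-concave posteriors.
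2. Theorem 3.2 sharpens (1.1) itself under weaker assumptions. For $p=1$, the braces in (1.1) are replaced by $S_2\sqrt{\log(4/(\alpha\delta))/d}$.
3. Theorem 3.3 gives matching lower bounds.
4. Theorem 3.4 is a finite-sample guarantee for the ABI posterior computed from the learned, trimmed distance.

**Notation.** The pair $(\theta,X)$ takes values in $\mathbb R^d\times\mathcal X$, with $\mathcal X$ standard Borel. The law of $X$ is $P_X$, and $\pi_x$ is the posterior given $X=x$. We fix $p\ge1$, $\lambda\in[0,1]$, $\delta\in(0,1/2)$ and $\alpha\in(0,1)$, and write

$$I=[\delta,1-\delta],\qquad \kappa=(1-2\delta)^{-1/p},\qquad r=\log(4/\alpha).$$

Positive constants $c,C$ depend only on $p$ and, where one appears, on the moment order $q$.

### 1.1 The Trimmed MSW Distance

Let $\sigma$ be the uniform law on the unit sphere, and let $\bar\sigma$ be $(1-\lambda)\sigma$ plus mass $\lambda/d$ at each coordinate vector $e_j$. For a function $f$ on the sphere, put

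$$[f]=\frac\lambda d\sum_{j=1}^d|f(e_j)|+(1-\lambda)\|f\|_{L^p(\sigma)}.$$

Jensen's inequality gives $[f]\le\|f\|_{L^p(\bar\sigma)}$. Let $Q_\mu(\varphi,\cdot)$ be the left-continuous quantile function of $\varphi^\top Z$ for $Z\sim\mu$. Then

$$\mathsf{MSW}_{p,\delta}(\mu,\nu)=\kappa\big[\varphi\mapsto\|Q_\mu(\varphi,\cdot)-Q_\nu(\varphi,\cdot)\|_{L^p(I)}\big].\tag{1.2}$$

Setting $\delta=0$ gives the untrimmed distance $\mathsf{MSW}_p$.

### 1.2 Article Structure and Related Literature

**Related Works.** For direct samples, the exponent $1/(2p)$ and its optimality go back to Bobkov and Ledoux (2019) and, for trimmed sliced distances, to Manole et al. (2022). Tran (2026) determines the expected error for the untrimmed $p$-th power of the sliced distance under $q$-th moments. That work exhibits a transition at $q=2p$, where the plug-in estimator pays the square root of a logarithm. Theorem 3.2 is a trimmed, high-probability counterpart. Douzal et al. (2026) treat smooth densities. All of these works observe the distributions being compared.

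For conditional quantiles, Steinwart and Christmann (2011), Padilla et al. (2022) and Shen et al. (2024) pass from excess risk to estimation error through a lower bound on the mass near the quantile. Without such a condition, Dombry et al. (2023) obtain Wasserstein rates for local averaging, and Dombry and Zaoui (2024) bound the excess continuous ranked probability score (CRPS) at order $m^{-1/2}$, up to logarithms. Madrid Padilla et al. (2025) fit distribution functions by least squares at each threshold.

Our proof uses several known ideas.

- The decomposition of the quantile loss over thresholds is that of Ehm et al. (2016). Weighted scores appear in Gneiting and Ranjan (2011), and the weight $1/(\tau(1-\tau))$ generates the logarithmic score (Schervish, 1989).
- The exponential bounds follow Zhang (2006) and Liang et al. (2015). Korotin et al. (2021) integrate such inequalities over thresholds in online learning.
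- The covering step in Theorem 3.4 is the one used for kernel regression by Devroye and Wagner (1980).

For noncrossing quantiles with no weights or trimming, the integrated loss is half the CRPS, so least-squares theory applies to that case. Our key step is Lemma A.1, which compares the loss with a Bernoulli log-likelihood even when the quantiles cross and the levels are trimmed. Its variance-sensitive form yields the optimal dependence on the tails.

**Organization of the Paper.** Section 2 defines the estimators and acceptance rules, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Learning the MSW Distance

### 2.1 Weighted Conditional Quantile Regression

We observe independent copies $(\theta_i,X_i)_{i\le m}$ of $(\theta,X)$. The target is $Q^*(x,\varphi,\tau)=Q_{\pi_x}(\varphi,\tau)$, and $Q^*_R$ denotes its clipping to $[-R,R]$. Let $\mathcal Q$ be a class of measurable maps $Q(x,\varphi,\tau)$ with values in $[-R,R]$. They need not be monotone in $\tau$.

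Let $g$ be the distribution function of a density $g'$ on $[-R,R]$, and let $w$ be a weight on $I$. With $\rho_\tau(y)=\max\{\tau y,(\tau-1)y\}$, define

$$L(Q;\theta,x)=\int\!\!\int_I\rho_\tau\big(g(\varphi^\top\theta)-g(Q(x,\varphi,\tau))\big)\,w(\tau)\,d\tau\,d\bar\sigma(\varphi).$$

The estimator $\hat Q\in\mathcal Q$ is any measurable choice that minimizes $m^{-1}\sum_iL(Q;\theta_i,X_i)$ up to a deterministic slack $\mathcal O\ge0$.

A *tail envelope* is a function $T(t)=\mathbb P(U\ge t)$, where $U\ge0$ and $\mathbb EU^p<\infty$, such that

$$\int\mathbb P(|\varphi^\top\theta|\ge t)\,d\bar\sigma(\varphi)\le T(t)\qquad(t\ge0).\tag{2.1}$$

This condition involves the prior alone.

**Definition 2.1 (Three Losses).**

- The *plain loss* has $g'=1/(2R)$ and $w=1$.
- The *logit loss* has $g'=1/(2R)$ and $w(\tau)=1/(\tau(1-\tau))$.
- The *prior-weighted loss* at level $\bar u\in(0,1]$ has $w(\tau)=1/(\tau(1-\tau))$, $R=\sup\{t:T(t)\ge\bar u\}$ and $g'(t)\propto|t|^{p-1}\sqrt{T(|t|)}$. If $R=0$, take $\hat Q=0$.

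**Remark 2.1.** The plain loss covers the training step of ABI with bounded outputs. Clipping the response changes the loss only by a term free of $Q$. Since $\rho_\tau$ is affine in $\tau$, candidates that are constant on $H$ equal bins have the usual summed loss at the bin midpoints. Huber smoothing with threshold $h$ adds at most $h/(4R)$ to $\mathcal O$. Theorems 3.1 and 3.4 hold for any probability measure $\sigma$ on the sphere, including the empirical measure of $K$ slices.

The learned distance $\widehat{\mathsf{MSW}}(x,x')$ is obtained by putting $\hat Q(x,\cdot,\cdot)$ and $\hat Q(x',\cdot,\cdot)$ into (1.2). Write

$$\|f\|_p^p=\int\!\!\int\!\!\int_I|f(x,\varphi,\tau)|^p\,d\tau\,d\bar\sigma(\varphi)\,dP_X(x).$$

By the triangle inequality,

$$\mathrm{Err}:=\big\|\widehat{\mathsf{MSW}}(x,x')-\mathsf{MSW}_{p,\delta}(\pi_x,\pi_{x'})\big\|_{L^p(P_X\otimes P_X)}\le2\kappa\|\hat Q-Q^*\|_p.\tag{2.2}$$

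Sorting $\hat Q$ in $\tau$, as ABI does, cannot increase its $L^p$ distance to a monotone function (Chernozhukov et al., 2009). Our bounds therefore also hold after sorting.

### 2.2 Threshold Complexity

**Definition 2.2.** The class $\mathcal Q$ has *complexity* $V\ge1$ if one of the following holds.

- **(A)** $\mathcal Q$ is countable, and for every $\varphi$, $t$ and $x_1,\dots,x_{2m}$, there are at most $e^V$ distinct sets $\{(i,\tau):Q(x_i,\varphi,\tau)\le t\}$ with $Q\in\mathcal Q$.
- **(B)** $X$ takes at most $V$ values. The class is then unrestricted.

Suppose, for instance, that the candidates are constant on $H$ bins, and that for each $\varphi$ they have pseudo-dimension at most $P$ as functions of $(x,\tau)$. Sauer's lemma gives (A) with $V=P\log(2mH+1)$. Bartlett et al. (2019) bound pseudo-dimensions of ReLU networks, whose weights we take rational. Condition (A) examines one direction at a time, so output heads for additional slices do not increase $V$.

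### 2.3 Acceptance Rules

Fix a tolerance $\epsilon>0$, and measure diameters with $\widehat{\mathsf{MSW}}$. Without looking at the observation $x^*$, partition $\mathcal X$ into $N\le\infty$ measurable cells of diameter at most $\epsilon$. Separability allows a countable partition. We consider two acceptance regions $A(x^*)$.

- The *ball rule*, used by ABI, takes $A(x^*)=\{x:\widehat{\mathsf{MSW}}(x,x^*)\le\epsilon\}$. Let $\gamma$ be such that every ball of this form is covered by $\gamma$ measurable sets of diameter at most $\epsilon$.
- The *cell rule* takes the cell containing $x^*$. For this rule set $\gamma=1$.

The resulting posterior $\pi^{(\epsilon)}_{x^*}$ is the law of $\theta$ given $X\in A(x^*)$. If the functions $\hat Q(x,\cdot,\cdot)$ span a space of dimension $k$, a volume comparison allows $\gamma\le5^k$ and $N\le(1+4R/\epsilon)^k$.

## 3 Theoretical Analysis

### 3.1 Statistical Properties of the MSW Distance

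Let $\mathcal A=\inf_{Q\in\mathcal Q}\mathbb E\{L(Q;\theta,X)-L(Q^*;\theta,X)\}$ be the approximation error. Let $\bar w=\int_Iw$, which is at most $1$ for the plain loss and at most $2\log(1/\delta)$ for the others. Set

$$u=\frac{V+(1+\bar w)r}{m}+\mathcal A+\mathcal O,\qquad\text{or}\qquad u=\frac{V+r}m+\mathcal O\quad\text{if }Q_R^*\in\mathcal Q.$$

For a tail envelope $T$, define

$$\Phi_T(u)=\int_0^\infty t^{p-1}\min\big\{T(t),\sqrt{uT(t)}\big\}\,dt.$$

**Theorem 3.1 (Convergence Rate of the Learned MSW Distance).** *Let $(\theta,X)$ have any joint law, and let $\mathcal Q$ have complexity $V$. Each of the following holds with probability at least $1-\alpha$.*

**(a)** *For the plain loss,*
$$\|\hat Q-Q^*_R\|_p\le CR\,u^{1/(2p)}.$$

**(b)** *For the prior-weighted loss with envelope $T$ and level $\bar u\ge u$,*
$$\|\hat Q-Q^*\|_p\le C\,\Phi_T(\bar u)^{1/p},\qquad\text{and hence}\qquad \mathrm{Err}\le C\kappa\,\Phi_T(\bar u)^{1/p}.$$

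**(c)** *For the logit loss, suppose $\|\theta\|\le R$ almost surely. Let $\mathsf s=\int\mathbb E|\varphi^\top(\theta-\theta')|\,d\bar\sigma$, where $\theta,\theta'$ are conditionally independent draws from $\pi_X$. Then*
$$\|\hat Q-Q^*\|_1\le C\big(\sqrt{R\,\mathsf s\,u}+Ru\big).$$
*If also every $Q^*(x,\varphi,\cdot)$ is a $bR$-Lipschitz function of $\operatorname{logit}\tau$ for $\tau\in(0,1)$, with $b\ge1$, then $\|\hat Q-Q^*\|_2\le CR\sqrt{bu}$.*

Suppose that $\int\mathbb E|\varphi^\top\theta|^q\,d\bar\sigma\le M^q$ for some $q>p$, and take equality in (2.1). Then, for $u\le1$,

$$\Phi_T(u)^{1/p}\le CM\cdot\begin{cases}u^{1/(2p)},&q>2p,\\ \{u\log(e/u)\}^{1/(2p)},&q=2p,\\ u^{1/p-1/q},&p<q<2p.\end{cases}\tag{3.1}$$

For $q\ne2p$, the envelope $\min\{1,(M/t)^q\}$ gives the same bound. For $p=1$, part (b) yields the parametric rate $\sqrt u$ whenever $\int_0^\infty\sqrt T<\infty$.

**Remark 3.1.** The Lipschitz condition in (c) holds with $b=2$ for log-concave posteriors. Indeed, if $f$ is the density of a nondegenerate projection, then $\tau\mapsto f(Q^*(\tau))$ is concave with supremum at least $1/(2R)$. It is therefore at least $\tau(1-\tau)/(2R)$.

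When $X$ is constant and $\mathcal Q$ is unrestricted, the clipped empirical quantile function minimizes the loss. Part (a) then gives $CR(r/m)^{1/(2p)}$, the rate in (1.1). In this case we can remove the clipping and obtain the sharp constant up to a factor depending on $p$ and $q$. For $q>0$, put $M_q(\mu)=[\varphi\mapsto(\mathbb E_\mu|\varphi^\top Z|^q)^{1/q}]$ and

$$t_m=\begin{cases}(r/m)^{1/(2p)},&q>2p,\\ \{(r+\log(1/\delta))/m\}^{1/(2p)},&q=2p,\\ (r/m)^{1/(2p)}\,\delta^{1/(2p)-1/q},&q<2p.\end{cases}$$

**Theorem 3.2 (Sharp Rate for Direct Samples).** *Let $q>0$ and $\delta\min\{m,m'\}\ge\max\{r,2p/q\}$. With probability at least $1-\alpha$,*

$$|\mathsf{MSW}_{p,\delta}(\hat\mu_m,\hat\nu_{m'})-\mathsf{MSW}_{p,\delta}(\mu,\nu)|\le C\kappa\{M_q(\mu)t_m+M_q(\nu)t_{m'}\}.$$

*Moreover, $M_q(\mu)\le(\mathbb E_\mu\|Z\|^q)^{1/q}$ and $M_2(\mu)\le C(\mathbb E_\mu\|Z\|^2/d)^{1/2}$.*

**Remark 3.2.** For $q\ge1$, the sample-size condition of (1.1) implies ours. We need $m$ of order $\delta^{-1}\log(1/\alpha)$ instead of $\delta^{-2}\log(d/\alpha)$. The factor $1/\alpha$ becomes $\log^{1/(2p)}(4/\alpha)$, any positive moment suffices, and at a fixed second moment the bound decreases like $d^{-1/2}$.

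**Theorem 3.3 (Lower Bounds).** *Let $\delta\le1/4$, $\alpha\le1/10$ and $M>0$, and let $V\ge2$ be an integer.*

**(a)** *Let $d=1$ and $T(t)=\mathbb P(U\ge t)$, for any $U\ge0$ with $\mathbb EU^p<\infty$. There is a finite family of models with envelope $T$ whose quantile maps form a class of complexity $V$, with the following property. For every estimator, under some member of the family,*
$$\mathbb P\big\{\|\hat Q-Q^*\|_p^p\ge c\,\Phi_T(V/m)\big\}>1/10.$$

**(b)** *Let $d\ge1$, $q>p$ and $u=(V+r)/m\le1$. There is a family of at most $2^V$ models with $\int\mathbb E|\varphi^\top\theta|^q\,d\bar\sigma\le M^q$ such that, for every estimator of the distance, under some member,*
$$\mathbb P\big\{\mathrm{Err}\ge cM(u^{1/(2p)}+u^{1/p-1/q})\big\}>\alpha.$$

**(c)** *In Theorem 3.2, let the samples be independent and $m\le m'$. If $q\ne2p$, every estimator has error at least $cMt_m$ with probability greater than $\alpha$, for some pair with $M_q(\mu),M_q(\nu)\le M$. If $q=2p$, this holds for the plug-in estimator. When $q=2$, the pair can also be chosen with second moments at most $M^2d$.*

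Thus Theorem 3.1(b) is optimal at fixed confidence for every tail envelope. For moment orders $q\ne2p$, its dependence on $\alpha$ is optimal as well, even if only the distance is to be estimated.

### 3.2 Theoretical Properties of the ABI Posterior

Conditioning on a rare acceptance event might magnify the regression error by the inverse of the acceptance probability. The next result shows that, on average over the observation, the factor is controlled by $\gamma$ instead.

**Theorem 3.4 (Accuracy of the Learned ABI Posterior).** *Suppose $\int\mathbb E|\varphi^\top\theta|^q\,d\bar\sigma\le M^q$ with $q>p$. Condition on the training sample, and let $X^*\sim P_X$ be independent of it. For either acceptance rule, the expected number of prior simulations per accepted draw is at most $N$, and*

$$\Big(\mathbb E\,\mathsf{MSW}_p^p\big(\pi^{(\epsilon)}_{X^*},\pi_{X^*}\big)\Big)^{1/p}\le(d+1)^{1-1/p}\epsilon+(1+\gamma^{1/p})\Big\{\|\hat Q-Q^*\|_p+M(2\delta)^{1/p-1/q}\Big\}.$$

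For example, take $p=1$, $q>2$, the cell rule, and the prior-weighted loss with $\bar u\ge\max\{u,\delta\}$. With probability at least $1-\alpha$ over training, the mean untrimmed error of the ABI posterior is at most $\epsilon+CM\sqrt{\bar u}$.

## 4 Discussion

The convergence rate of the MSW distance does not require posterior samples. It holds for the quantile regression that ABI performs, because the loss integrated over levels has curvature even when the loss at a single level has none.

The results have limits. Theorems 3.1 and 3.4 average over the data, whereas the oracle theorem of Lu and Wong holds at a fixed $x^*$. The terms $\mathcal A$ and $\mathcal O$ depend on the architecture and the optimizer. We analyze one round of training and acceptance, without the errors of the generative proposal or of truncated rejection sampling. Finally, for the two-sample problem at $q=2p$, we prove sharpness only for the plug-in estimator.

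## Appendix A: Proofs and Technical Results

We use the following inequality repeatedly:

$$(y-x)^p\le2^{p-1}\int_x^yp|t|^{p-1}dt\qquad(x\le y).\tag{A.1}$$

It holds because, for a given length, the integral is smallest over the interval centered at zero.

### A.1 Proof of Theorem 3.1

Fix $z=(\varphi,t)$, and put $Y=\mathbf 1\{\varphi^\top\theta\le t\}$ and $\eta=\mathbb P(Y=1\mid X)$. Then $Q^*(X,\varphi,\tau)\le t$ if and only if $\tau\le\eta$. For a candidate $Q$, define

$$S=\big\{\tau\in I:\mathbf 1\{Q(X,\varphi,\tau)\le t\}\ne\mathbf 1\{\tau\le\eta\}\big\},$$

$$\mathcal E=\int_S|\tau-\eta|\,w\,d\tau,\qquad B=\int_S\operatorname{sgn}(\tau-\eta)\,w\,d\tau,\qquad \ell=\mathcal E-(Y-\eta)B.$$

Equivalently, $\ell=\int_S(\tau-Y)\operatorname{sgn}(\tau-\eta)w\,d\tau$. Each of $\mathcal E$, $|B|$ and $|\ell|$ is at most $\bar w$.

Checking the cases $a<y$ and $a>y$ gives

$$\rho_\tau(g(y)-g(a))=\int(\mathbf 1\{y\le t\}-\tau)(\mathbf 1\{y\le t\}-\mathbf 1\{a\le t\})\,g'(t)\,dt.$$

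Hence, with the probability measure $\omega=\bar\sigma\otimes g'(t)dt$,

$$L(Q;\theta,X)-L(Q^*;\theta,X)=\int\ell\,d\omega(z).\tag{A.2}$$

Let $\psi(b)=\log\mathbb E(e^{b(Y-\eta)}\mid X)$. Let $s(\tau)=\operatorname{logit}\tau-\operatorname{logit}\eta$, which is infinite when $\eta\in\{0,1\}$. For all three losses, $v(\tau):=\tau(1-\tau)w(\tau)\le1$. Define

$$D=\int_Sv(\tau)\big(1-e^{-|s(\tau)|/2}\big)\,d\tau\in[0,1].$$

We write $|S|$ for the Lebesgue measure of $S$.

**Lemma A.1 (Comparison with a Log-Likelihood).** *For every measurable $S\subseteq I$:*

1. $\mathcal E\ge2\psi(B/2)+D$.
2. $\mathbb E(\ell^2\mid X)\le(4+2\bar w)\mathcal E$.
3. *If $w=1$, then $|S|^2\le72D$.*
4. *If $v=1$, then $|S|\le6\varepsilon\,\eta(1-\eta)+3D/\varepsilon$ for all $\varepsilon\in(0,1]$.*

*Proof.* If $\eta\in\{0,1\}$, then $\psi=0$, $\ell=\mathcal E$ and $|\tau-\eta|w\ge v$. This gives 1 and 2 in that case. For $0<\eta<1$, differentiation shows that

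$$\psi'(s(\tau))=\tau-\eta,\qquad\psi''(s(\tau))=\tau(1-\tau)=\frac{d\tau}{ds},\qquad|\psi'''|\le\psi''.$$

The last inequality implies

$$\psi''(s')\ge e^{-|s-s'|}\psi''(s)\quad\text{for all }s,s'.\tag{A.3}$$

*Part 1.* Regard $a=v\mathbf 1_S\in[0,1]$ as a function of $s$. Since $w\,d\tau=v\,ds$, we have $\mathcal E=\int a|\psi'|\,ds$ and $B=\int a\operatorname{sgn}(s)\,ds$. Suppose $B\ge0$, and let $B_+=\int_0^\infty a\,ds\ge B$. The function $\psi'$ is nonnegative and increasing on $[0,\infty)$, and $0\le a\le1$. Therefore

$$2\psi(B/2)\le\int_0^{B_+}\psi'(s/2)\,ds\le\int a(s)|\psi'(s/2)|\,ds.$$

For $B<0$, the negative half-line gives the same final bound. By (A.3),

$$|\psi'(s)|-|\psi'(s/2)|=\Big|\int_{s/2}^s\psi''\Big|\ge\psi''(s)(1-e^{-|s|/2}).$$

Multiplying by $a(s)$ and integrating proves 1.

*Part 2.* Integrating (A.3) twice gives

$$\psi(b)\ge\eta(1-\eta)(e^{-|b|}-1+|b|)\ge\eta(1-\eta)\frac{b^2}{2+|b|}.$$

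With $b=B/2$, part 1 yields $\eta(1-\eta)B^2\le(4+\bar w)\mathcal E$. Now use $\mathbb E(\ell^2\mid X)=\mathcal E^2+\eta(1-\eta)B^2$.

*Parts 3 and 4.* Here $\eta\in[0,1]$ is arbitrary, and we use $1-e^{-|s|/2}\ge\min\{1,|s|\}/3$.

If $|s(\tau)|\le1$, then (A.3) gives $|\tau-\eta|\le e\,\tau(1-\tau)|s(\tau)|$. So for $w=1$ the integrand of $D$ is always at least $\operatorname{dist}(\tau,\{0,\eta,1\})/9$. The levels at which this distance is at most $y$ have measure at most $4y$. Its integral over $S$ is thus at least $|S|^2/8$, which proves 3.

By (A.3), the levels with $|s(\tau)|\le\varepsilon$ have measure at most $2e\varepsilon\,\eta(1-\eta)$. When $v=1$, the integrand of $D$ is at least $\varepsilon/3$ at all other levels. This proves 4. ∎

We now display the dependence on $Q$, and write $\bar D_Q=\int D_Q\,dP_X$.

**Lemma A.2 (Exponential Bound at One Threshold).** *For each $z$ there is a random variable $\Gamma_z$, jointly measurable in $z$ and the sample, such that $\mathbb Ee^{\Gamma_z/8}\le3^V$ and*

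$$\frac m3\bar D_Q\le\sum_{i=1}^m\ell_Q(\theta_i,X_i)+\Gamma_z\quad\text{for all }Q\in\mathcal Q.$$

*Proof.* A subscript $i$ denotes evaluation at the $i$th observation. By part 1 of Lemma A.1, we may take $\Gamma_z=2\Gamma_1+\Gamma_2$ for any

$$\Gamma_1\ge\sup_Q\sum_i\Big\{(Y_i-\eta_i)\frac{B_i}2-\psi_i\Big(\frac{B_i}2\Big)\Big\},\qquad\Gamma_2\ge\sup_Q\Big\{\frac m3\bar D_Q-\sum_iD_i\Big\}.$$

*Case (A).* Take the suprema themselves. Given $X_1,\dots,X_m$, there are at most $e^V$ vectors $(B_i)$, and for each of them the exponential of the first sum has mean one. Hence $\mathbb Ee^{\Gamma_1}\le e^V$.

For $\Gamma_2$, let $D_i'=D_Q(X_i')$ for an independent copy of the sample, and let $\xi_i$ be independent random signs. Jensen's inequality and exchangeability give

$$\mathbb Ee^{\Gamma_2}\le\mathbb E\sup_Q\exp\sum_i\Big(\frac{D_i'}3-D_i\Big)=\mathbb E\sup_Q\exp\sum_i\Big\{\frac23\xi_i(D_i'-D_i)-\frac13(D_i+D_i')\Big\}.$$

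Given both samples, the supremum involves at most $e^V$ terms. Each has mean at most one over the signs, because $\cosh y\le e^{y^2/2}$ and $(D_i'-D_i)^2\le D_i+D_i'$. Hence $\mathbb Ee^{\Gamma_2}\le e^V$.

*Case (B).* Suppose the $j$th value of $X$ occurs $n_j$ times, with mean response $\bar Y_j$ and success probability $\eta_{(j)}$. Maximizing over $B$ separately at each value shows that we may take $\Gamma_1=\sum_jn_j\,\mathrm{kl}(\bar Y_j\|\eta_{(j)})$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Given the $X_i$, the terms are independent. By Chernoff's bound, each exceeds $y$ with probability at most $2e^{-y}$. Thus $\mathbb Ee^{\Gamma_1/2}\le3^V$.

Since $0\le D\le1$, we may take $\Gamma_2=\max_G\{mP_X(G)/3-\#\{i:X_i\in G\}\}$, over the at most $2^V$ sets $G$ of values. The exponential of each term has mean at most one, because $1-e^{-1}\ge1/3$. Thus $\mathbb Ee^{\Gamma_2}\le2^V$.

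In both cases, $\mathbb Ee^{\Gamma_z/8}\le(\mathbb Ee^{\Gamma_1/2}\,\mathbb Ee^{\Gamma_2/4})^{1/2}\le3^V$. ∎

**Proof of Theorem 3.1.** Jensen's inequality gives $\mathbb E\exp(\frac18\int\Gamma_z\,d\omega)\le3^V$. Hence $\int\Gamma_z\,d\omega\le8(V\log3+r)$ with probability at least $1-e^{-r}$.

Fix $\bar Q\in\mathcal Q$ with excess risk $a\le\mathcal A+1/m$, and let $U_i=L(\bar Q;\theta_i,X_i)-L(Q^*;\theta_i,X_i)$. By (A.2), Jensen's inequality and part 2 of Lemma A.1, we have $|U_i|\le\bar w$ and $\mathbb EU_i^2\le(4+2\bar w)a$. Bernstein's inequality gives

$$\sum_iU_i\le2ma+C(1+\bar w)r$$

with probability at least $1-e^{-r}$. If $Q_R^*\in\mathcal Q$, take $\bar Q=Q_R^*$ instead, so that $U_i=0$.

Integrate Lemma A.2 at $Q=\hat Q$ against $\omega$. By (A.2) and the definition of $\hat Q$, the loss term is at most $\sum_iU_i+m\mathcal O$. Therefore, with probability at least $1-\alpha$,

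$$\int\bar D_{\hat Q}\,d\omega\le Cu.\tag{A.4}$$

We work on this event, with $S$ and $D$ evaluated at $\hat Q$. For $t\in[-R,R)$, a level $\tau$ belongs to $S$ exactly when $t$ lies in the half-open interval between $\hat Q$ and $Q_R^*$. Writing $\mathbb E_X$ for integration against $P_X$, (A.1) gives

$$\|\hat Q-Q_R^*\|_p^p\le C\int\!\!\int_{-R}^R|t|^{p-1}\,\mathbb E_X|S|\,dt\,d\bar\sigma.\tag{A.5}$$

*Part (a).* By part 3 of Lemma A.1 and Jensen's inequality, the right side of (A.5) is at most $CR^p(\int\bar D_{\hat Q}\,d\omega)^{1/2}\le CR^p\sqrt u$.

*Part (b).* We have $T\ge\bar u$ on $[0,R]$ and $T<\bar u$ beyond $R$. Also $\mathbb E\eta(1-\eta)\le\min\{\mathbb E\eta,1-\mathbb E\eta\}\le\mathbb P(|\varphi^\top\theta|\ge|t|)$, whose $\bar\sigma$-integral is at most $T(|t|)$.

Let $G=\int_{-R}^R|t|^{p-1}\sqrt{T(|t|)}\,dt$ be the normalizing constant of $g'$. Apply part 4 of Lemma A.1 with $\varepsilon=\sqrt{\bar u/T(|t|)}$. The integral in (A.5) is then at most

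$$6G\sqrt{\bar u}+\frac{3G}{\sqrt{\bar u}}\int\bar D_{\hat Q}\,d\omega\le CG\sqrt{\bar u}.$$

For $\tau$ uniform on $(0,1)$, the variable $Q^*(X,\varphi,\tau)$ has the law of $\varphi^\top\theta$. Hence $\|Q^*-Q_R^*\|_p^p\le\int_R^\infty pt^{p-1}T(t)\,dt$. The two bounds sum to at most $C\Phi_T(\bar u)$. If $R=0$, only the second is needed. The bound on $\mathrm{Err}$ follows from (2.2).

*Part (c).* Here $Q_R^*=Q^*$ and $\iint\mathbb E\eta(1-\eta)\,dt\,d\bar\sigma=\mathsf s/2$. Part 4 of Lemma A.1 gives $\|\hat Q-Q^*\|_1\le C(\varepsilon\mathsf s+Ru/\varepsilon)$. Optimizing over $\varepsilon\in(0,1]$ proves the first claim.

Under the Lipschitz condition, $Q^*$ is continuous in $\tau$, so $Q^*(\eta)=t$ whenever $0<\eta<1$. Hence $|s(\tau)|\ge|t-Q^*(\tau)|/(bR)$, and this is trivial when $\eta\in\{0,1\}$. Since $|t-Q^*(\tau)|\le2R$, the integrand of $D$ is at least $|t-Q^*(\tau)|/(4bR)$. Integrating over $t$ gives

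$$\int_{-R}^RD\,dt\ge\frac1{8bR}\int_I|\hat Q-Q^*|^2\,d\tau.$$

Now (A.4) yields $\|\hat Q-Q^*\|_2^2\le CbR^2u$. ∎

### A.2 Proofs of (3.1) and Theorem 3.2

**Lemma A.3.** *If $\mathbb E|Y|^q\le M^q$ and $R\ge M>0$, then*

$$\int_0^Rt^{p-1}\sqrt{\mathbb P(|Y|\ge t)}\,dt\le CM^p\cdot\begin{cases}1,&q>2p,\\ \sqrt{\log(eR/M)},&q=2p,\\ (R/M)^{p-q/2},&q<2p.\end{cases}$$

*Proof.* The interval $[0,M]$ contributes at most $M^p$. Since $\int_0^\infty t^{q-1}\mathbb P(|Y|\ge t)\,dt\le M^q/q$, Cauchy–Schwarz bounds the rest by $(M^q/q)^{1/2}(\int_M^Rt^{2p-q-1}dt)^{1/2}$. ∎

To obtain (3.1), split $\Phi_T(u)$ at $Mu^{-1/q}$. Use Lemma A.3 below this point and $T(t)\le(M/t)^q$ above it.

**Proof of Theorem 3.2.** By the triangle inequality and a union bound, it suffices to show that $\mathsf{MSW}_{p,\delta}(\hat\mu_m,\mu)\le C\kappa M_q(\mu)t_m$ with probability at least $1-2e^{-r}$.

Fix $\varphi$. Let $Y=\varphi^\top Z$ and $M_\varphi=(\mathbb E|Y|^q)^{1/q}$, which we may assume finite and positive. Set $R=M_\varphi(e^3/\delta)^{1/q}$. Write $F,Q$ for the distribution and quantile functions of $Y$, and $F_m,Q_m$ for their empirical versions. Let $\tilde Q$ be $Q_m$ clipped to $[-R,R]$. Markov's inequality gives $|Q|\le R$ on $I$.

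*Error from clipping.* Let $t\ge R$ and $y=1-\tau\ge\delta$. Then $\mathbb P(Y>t)\le e^{-3}\delta(R/t)^q$. Since $qm\delta\ge2p$, Chernoff's bound gives

$$\mathbb P(Q_m(\tau)>t)\le\big(e\,\mathbb P(Y>t)/y\big)^{my}\le e^{-2my}(R/t)^{2p}.$$

Integrate against $pt^{p-1}dt$ over $t\ge R$, then over $y\ge\delta$, and treat the lower tail in the same way. This yields

$$\mathbb E\|Q_m-\tilde Q\|_{L^p(I)}^p\le R^pe^{-2\delta m}/m.$$

By Minkowski's and Markov's inequalities, with probability at least $1-e^{-2\delta m}\ge1-e^{-r}$,

$$\big[\|Q_m-\tilde Q\|_{L^p(I)}\big]\le CM_q(\mu)\delta^{-1/q}m^{-1/p}\le CM_q(\mu)t_m.$$

The last step uses $\delta m\ge1$.

*Error after clipping.* By (A.1), $\|\tilde Q-Q\|_{L^p(I)}^p\le2^{p-1}J_\varphi$, where

$$J_\varphi=\int_{-R}^Rp|t|^{p-1}|F_m(t)-F(t)|\,dt.$$

This is the norm in $L^1([-R,R],p|t|^{p-1}dt)$ of the centered average of the functions $\xi_i(t)=\mathbf 1\{Y_i\le t\}-\mathbf 1\{0\le t\}$. Their norms are $\|\xi_i\|=\min\{|Y_i|,R\}^p$.

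Following Yurinskii (1974), consider the Doob martingale of $mJ_\varphi$. Its $i$th increment is at most $\|\xi_i\|+\mathbb E\|\xi_i\|\le2R^p$ in absolute value, so its conditional variance is at most $4\mathbb E\|\xi_1\|^2$. Integrating Bernstein's tail bound for martingales gives

$$(\mathbb EJ_\varphi^r)^{1/r}\le\mathbb EJ_\varphi+C\sqrt{r\,\mathbb E\|\xi_1\|^2/m}+CrR^p/m.$$

Each of the three terms is at most $CM_\varphi^pt_m^p$.

- For the first, use $\mathbb E|F_m(t)-F(t)|\le\sqrt{\mathbb P(|Y|\ge|t|)/m}$ and Lemma A.3.
- For the second, $\mathbb E\|\xi_1\|^2$ is at most $M_\varphi^{2p}$ if $q\ge2p$, and at most $M_\varphi^qR^{2p-q}$ otherwise.
- For the third, use $r/m\le\sqrt{\delta r/m}$.

By Minkowski's inequality, $[\varphi\mapsto J_\varphi^{1/p}]$ has $L^{pr}(\mathbb P)$ norm at most $CM_q(\mu)t_m$. It exceeds $e$ times this bound with probability at most $e^{-r}$. This proves the deviation bound.

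*Moment bounds.* The bound on $M_q(\mu)$ follows from $|\varphi^\top Z|\le\|Z\|$. For $q=2$, Cauchy–Schwarz gives $d^{-1}\sum_jM_{e_j}\le(\mathbb E\|Z\|^2/d)^{1/2}$. For the sliced part, Minkowski's inequality with $p'=\max\{p,2\}$ gives

$$\|M_\varphi\|^2_{L^{p}(\sigma)}\le\mathbb E\|\varphi^\top Z\|^2_{L^{p'}(\sigma)}\le C\,\mathbb E\|Z\|^2/d.\qquad∎$$

### A.3 Proof of Theorem 3.3

Let $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the laws of one observation under two models. We use the methods of Le Cam and Assouad in the following form.

**Lemma A.4.**

1. *If $\mathsf H^2\le1$ and $m\mathsf H^2\le r/10$, every test errs with probability greater than $\alpha$ under one of the two models.*
2. *Let the models be indexed by finitely many bits, carrying weights that sum to one. Suppose that flipping any one bit gives $m\mathsf H^2\le1/50$. For every decoder there is a model under which the wrong bits have total weight at least $1/10$ with probability greater than $1/10$.*

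*Proof.* The two error probabilities of a test sum to at least $\frac12(1-\mathsf H^2/2)^{2m}\ge\frac12e^{-2m\mathsf H^2}$. Part 1 follows because $\frac14e^{-r/5}>\alpha$ for $\alpha\le1/10$. For part 2, draw the bits uniformly. Each is decoded wrongly with probability at least $\frac14e^{-1/25}>0.24$. The total wrong weight lies in $[0,1]$, so it is at least $0.1$ with probability at least $0.14$. ∎

Bernoulli laws with parameters $\beta\in(0,1/2]$ and $\beta+\zeta$ satisfy $\mathsf H^2\le2\zeta^2/\beta$.

**Proof of (a).** For $k\in\mathbb Z$, let $a_k=\mathbb P(2^k\le U<2^{k+1})$. Let $X=(k,j)$ with probability $a_k/V$ for $1\le j\le V$. On the remaining event, set $X=0$ and $\theta=0$. Given $X=(k,j)$, let $\theta$ equal $2^k$ with probability $1/2+\zeta_kb_{kj}$ and $2^{k-1}$ otherwise, where

$$b_{kj}\in\{0,1\},\qquad\zeta_k=\tfrac1{20}\min\big\{1,\sqrt{V/(ma_k)}\big\}.$$

Then $\theta$ is stochastically smaller than $U$, so $T$ is an envelope. At any threshold only the $V$ bits of one scale matter, so (A) holds. Flipping one bit gives $m\mathsf H^2\le4m\zeta_k^2a_k/V\le1/100$.

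The two possible quantile functions at $(k,j)$, in direction $\varphi=1$, differ by $2^{k-1}$ on a subinterval of $I$ of length $\zeta_k$. Decode $b_{kj}$ by choosing the one nearer to the estimate in $L^p(I)$. A wrong bit contributes at least $c2^{kp}\zeta_ka_k/V$ to $\|\hat Q-Q^*\|_p^p$.

Put $\phi(y)=\min\{y,\sqrt{yV/m}\}$. The contributions of all bits sum to at least $c\sum_k2^{kp}\phi(a_k)$. Since $\phi$ is increasing and subadditive,

$$\Phi_T(V/m)\le C\sum_k2^{kp}\sum_{l\ge k}\phi(a_l)\le C\sum_l2^{lp}\phi(a_l)<\infty.$$

Keep finitely many scales that carry half of the last sum, and set the other bits to zero. Part 2 of Lemma A.4 finishes the proof. ∎

For the remaining parts, let $\mathbf e=(1,\dots,1)^\top$. Every fixed positive moment of $|\varphi^\top\mathbf e|$ under $\sigma$ is bounded above and below uniformly in $d$, and $e_j^\top\mathbf e=1$. Let $P_\beta$ put mass $\beta$ at $\Lambda\mathbf e$ and the rest at the origin. Then

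$$\mathsf{MSW}_{p,\delta}(P_\beta,P_{\beta+\zeta})\ge c\Lambda\zeta^{1/p}\tag{A.6}$$

whenever $[\beta,\beta+\zeta]\subseteq I$, and also when $(\beta,\zeta)=(0,1)$.

**Proof of (b).** Let $J=V-1$. Let $X=0$ with probability $1-a$, and $X=j$ with probability $a/J$ for $1\le j\le J$. Set $\pi_0=P_\beta$ and $\pi_j=P_{\beta+\zeta b_j}$, with $b_j\in\{0,1\}$. For $y\in(0,1]$, consider the two choices

$$(a,\beta,\zeta,\Lambda)=\big(\tfrac12,\tfrac12,\tfrac{\sqrt y}{10},cM\big)\qquad\text{and}\qquad(a,\beta,\zeta,\Lambda)=\big(\tfrac y{100},0,1,cMy^{-1/q}\big).$$

Both satisfy the moment bound. In both, flipping $k$ bits gives $\mathsf H^2\le ky/(50J)$. Let $\Delta$ be the left side of (A.6). Then $a^{1/p}\Delta$ is at least $cMy^{1/(2p)}$ for the first choice and at least $cMy^{1/p-1/q}$ for the second.

Decode $b_j$ as $1$ when the estimated distance between $j$ and $0$ exceeds $\Delta/2$. If at least a tenth of the bits are wrong, then $\mathrm{Err}\ge ca^{1/p}\Delta$. This event has probability greater than $\alpha$ under some model in each of two cases:

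- for $y=J/m$, by part 2 of Lemma A.4;
- for $y=r/m$, by part 1, applied to the majority-vote test between the all-zero and all-one models.

Since $\max\{J,r\}\ge(V+r)/3$, the larger $y$ and the better of the two choices prove the claim. ∎

**Proof of (c).** Take $\beta=2\delta$ if $q<2p$, and $\beta=1/2$ otherwise. Set $\zeta=\frac15\sqrt{\beta r/m}\le\beta/5$ and $\Lambda=cM\beta^{-1/q}$. The pairs $(P_\beta,P_\beta)$ and $(P_{\beta+\zeta},P_\beta)$ satisfy the moment bounds. They differ only in the law of the first sample, for which $m\mathsf H^2\le r/10$. By (A.6), their distances differ by at least $cM\beta^{-1/q}(\beta r/m)^{1/(2p)}$. Part 1 of Lemma A.4 proves the claim for $q\ne2p$, and gives the term in $r$ for $q=2p$.

It remains to obtain the term in $\log(1/\delta)$ for the plug-in estimator when $q=2p$. Let $A_0$ be a large absolute constant and $n=\lfloor\log_4(1/(A_0\delta))\rfloor$. If $n<1$, then $\log(1/\delta)\le Cr$ and we are done. Otherwise $n\ge c\log(1/\delta)$.

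Let $Y$ take the values $y_0=0$ and $y_k=(4^k/n)^{1/(2p)}$ for $1\le k\le n$, with $\mathbb P(Y\ge y_k)=4^{-k}$. Then $\mathbb EY^{2p}\le1$. Let $\mu=\nu$ be the law of $cMY\mathbf e$, and let $f_k,f_k'$ be the fractions of the two samples with $Y\ge y_k$.

Call $k$ good if both fractions lie in $[4^{-k}/2,\,2\cdot4^{-k}]\subseteq I$ and $|f_k-f_k'|\ge c_02^{-k}/\sqrt m$. We have $m4^{-k}\ge A_0$. For large $A_0$ and small $c_0$, Chebyshev's inequality and the Berry–Esseen theorem, applied to $f_k$ given $f_k'$, show that each $k$ is good with probability at least $3/4$. Hence at least $n/2$ indices are good with probability at least $1/2$.

For good $k$, the two empirical quantile functions of $Y$ lie on opposite sides of the gap $(y_{k-1},y_k)$ on a subset of $I$ of length $|f_k-f_k'|$. Since $(\sum x_k)^p\ge\sum x_k^p$ for nonnegative $x_k$, the $p$th power of their $L^p(I)$ distance is at least

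$$\sum_{k\text{ good}}(y_k-y_{k-1})^p|f_k-f_k'|\ge c\sqrt{n/m}.$$

The plug-in distance is therefore at least $cM(n/m)^{1/(2p)}$, while the true distance is zero. ∎

### A.4 Proof of Theorem 3.4

Under either rule, $A(x)$ contains the cell of $x$. Summing over cells gives $\mathbb E\{1/P_X(A(X^*))\}\le N$, which is the bound on the number of simulations. Since there are countably many cells, $P_X(A(X^*))>0$ almost surely.

Given $X^*$, draw $X'$ from $P_X$ conditioned on $A(X^*)$, and write $\mathbb E'$ for this conditional expectation. Both rules are symmetric, so the marginal law of $X'$ has $P_X$-density

$$x'\mapsto\int_{A(x')}\frac{dP_X(x)}{P_X(A(x))}.$$

For the cell rule, this equals one almost everywhere. For the ball rule, cover $A(x')$ by $\gamma$ sets $G$ of diameter at most $\epsilon$. Since $A(x)\supseteq G$ for $x\in G$, each set contributes at most one. In both cases the density is at most $\gamma$.

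Extend $\hat Q$ by zero for $\tau\notin I$, and define

$$h(x,\varphi)=\|\hat Q(x,\varphi,\cdot)-Q^*(x,\varphi,\cdot)\|_{L^p(0,1)},\qquad a(\varphi)=\|\hat Q(X',\varphi,\cdot)-\hat Q(X^*,\varphi,\cdot)\|_{L^p(I)}.$$

Hölder's inequality on the trimmed levels gives

$$\|h\|_{L^p(P_X\otimes\bar\sigma)}\le\|\hat Q-Q^*\|_p+M(2\delta)^{1/p-1/q}.\tag{A.7}$$

We have $\pi^{(\epsilon)}_{X^*}=\mathbb E'\pi_{X'}$, and the $p$th power of the Wasserstein distance $W_p$ is convex under mixtures. Hence, for each $\varphi$,

$$W_p\big(\varphi_\#\pi^{(\epsilon)}_{X^*},\varphi_\#\pi_{X^*}\big)\le(\mathbb E'a(\varphi)^p)^{1/p}+(\mathbb E'h(X',\varphi)^p)^{1/p}+h(X^*,\varphi).$$

Apply $[\,\cdot\,]$ to both sides. For the first term, put $a_0=(1-\lambda)\|a\|_{L^p(\sigma)}$ and $a_j=\lambda a(e_j)/d$. Acceptance implies $\sum_{j=0}^da_j\le\epsilon$, so this term contributes

$$\sum_{j=0}^d(\mathbb E'a_j^p)^{1/p}\le(d+1)^{1-1/p}\Big(\mathbb E'\sum_{j=0}^da_j^p\Big)^{1/p}\le(d+1)^{1-1/p}\epsilon.$$

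For the other two terms, use $[f]\le\|f\|_{L^p(\bar\sigma)}$ and take the $L^p$ norm over $X^*$. By the density bound, they contribute at most $(1+\gamma^{1/p})\|h\|_{L^p(P_X\otimes\bar\sigma)}$. Together with (A.7), this proves the theorem. ∎
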